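# Restricting Instrumental Variable Models by Redrawing Unobserved Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the reduction behind causal bounds on a continuous outcome in randomized studies with non-compliance. Zhang and Bareinboim (2021) showed that the potential outcomes may be taken to be independent given the compliance type, with no change to the observational distribution or the causal effects. Their proof builds a new model and then computes its observational distribution. We give a proof that needs no such computation: each subject keeps the outcome that was observed, and the other outcomes are redrawn. This yields the full theorem and preserves the observed variables themselves. The original proof is already short, so the simplification is modest. Two examples show that the optimality claims accompanying the theorem need correction.

## Introduction

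A randomized trial controls which treatment a subject is offered, but often not which one the subject takes. The effect of the treatment taken can then, in general, only be bounded. Early bounds are due to Robins (1989) and Manski (1990). Balke and Pearl (1997) found the sharp bounds for binary variables by linear programming. Kitagawa (2021) allowed a continuous outcome with binary instrument and treatment, and Song et al. (2024) characterized the general categorical model.

For any finite instrument and treatment and a bounded outcome, Zhang and Bareinboim (2021), henceforth ZB, introduced *restricted instrumental variable* models. In these, the potential outcomes are independent within each compliance type. Their main result (ZB, Thm. 1) is that the restriction loses nothing. Their linear program and contextual bounds are developed from it. We cite their theorems by the numbering of their main text.

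Our aim is to prove this reduction with as little work as possible. We make three contributions. (1) We prove it at full strength by a coupling that leaves the data untouched. (2) We show in a few lines, without the reduction, that the linear program is sharp for the moments it uses. It need not be sharp for the whole observational distribution. (3) We recover the contextual reduction (ZB, Thm. 2), and show that the claimed optimality of the policy bounds (ZB, Thm. 3) fails with three treatments. All proofs are in the Appendix, and none relies on a cited result.

## Preliminaries

The assignment $Z$ and treatment $X$ take values in finite sets $\mathcal Z$ and $\mathcal X$, with $P(z)>0$ for every $z$. The outcome $Y$ has an arbitrary distribution on $[0,1]$. We write $I_A$ for the indicator of $A$.

An *instrumental variable (IV) model* consists of an exogenous variable $U$ independent of $Z$, together with measurable mechanisms $X=f_X(Z,U)$ and $Y=f_Y(X,U)$. The *compliance type* $T=(T_z)_{z\in\mathcal Z}$ and the *potential outcomes* $Y_{\mathcal X}=(Y_x)_{x\in\mathcal X}$ are given by $T_z=f_X(z,U)$ and $Y_x=f_Y(x,U)$. ZB write $X_{\mathcal Z}$ for $T$. These variables satisfy

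$$
Z\perp\!\!\!\perp (T,Y_{\mathcal X}),\qquad X=T_Z,\qquad Y=Y_X. \tag{1}
$$

Conversely, any variables satisfying Eq. (1) form an IV model with $U=(T,Y_{\mathcal X})$. There are finitely many types, so conditioning on $T$ is elementary. Types of probability zero are ignored when conditioning.

The *causal effect* of treatment $x$ is $E[Y_x]$. The set of IV models with observational distribution $P(x,y|z)$ is denoted $\mathcal M_{\rm IV}[P]$.

## A New Proof of the Reduction

### Restricted Models

**Definition 1** (ZB, Def. 1). A *restricted IV (RIV) model* is a model of the form (1), with $U=(T,Y_{\mathcal X})$, in which the variables $Y_x$ are mutually independent given $T$. The RIV models in $\mathcal M_{\rm IV}[P]$ form the set $\mathcal M_{\rm RIV}[P]$.

**Theorem 1.** *Every $M_1\in\mathcal M_{\rm IV}[P]$ has a counterpart $M_2\in\mathcal M_{\rm RIV}[P]$ with $E_{M_1}[Y_x]=E_{M_2}[Y_x]$ for all $x$, and conversely. Moreover, the two models can be placed on one probability space so that they share the variables $(Z,X,Y)$ and give each $Y_x$ the same distribution.*

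The first sentence is ZB's theorem. It says that bounds on causal effects may be computed over RIV models alone.

To obtain $M_2$, keep each subject's assignment, type and observed outcome. Replace every unobserved outcome by an independent draw from its distribution within that type. The data cannot change. Once the assignment and type are fixed, a single predetermined coordinate of $Y_{\mathcal X}$ survives, so no dependence among the coordinates survives.

**Comparison with Existing Proofs.** The simplest earlier proof we know is ZB's own. They define $M_2$ through the product of the within-type marginals. They then expand $P(x,y|z)$ over types and exogenous states, substitute those marginals, and sum again. The same pattern of construction and verification appears, for binary outcomes, in the supplement of Tian et al. (2026).

Our proof never expresses the observational distribution in latent terms. It must instead show that $Z$ is still an instrument, but this is read from the same identity that gives the conditional independence. The gain is the removal of the one calculation, together with a stronger conclusion. We do not claim a substantial saving in length.

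The ingredients are not new. Compliance types come from Balke and Pearl (1997) and from principal stratification (Frangakis and Rubin 2002). Imputing missing potential outcomes while holding the observed ones fixed goes back to Rubin (1978). Imbens and Rubin (1997) apply that viewpoint to non-compliance, where the likelihood does not involve the association of potential outcomes within a type. Finally, our $M_2$ has the same distribution as ZB's. Prop. 2 below gives data for which every proof must produce that distribution.

### The Linear Program

ZB bound $E[Y_x]$ by minimizing and maximizing $\sum_t e_{t,x}$ over variables $q_t,e_{t,x}$. The constraints, imposed for all $t,x,z$, are

$$
\begin{gathered}
\sum_t q_t=1,\qquad 0\le e_{t,x}\le q_t,\\
\sum_{t:\,t_z=x}q_t=P(x|z),\qquad \sum_{t:\,t_z=x}e_{t,x}=E[YI_{X=x}\mid z].
\end{gathered}\tag{2}
$$

**Proposition 1.** *The values of $\sum_t e_{t,x}$ subject to Eq. (2) are exactly the values of $E[Y_x]$ over IV models that reproduce all the moments $P(x'|z)$ and $E[YI_{X=x'}\mid z]$.*

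The program is therefore valid, and it is optimal when only these moments are known. ZB also present it as solving the bounding problem over $\mathcal M_{\rm IV}[P]$. That stronger claim does not hold.

**Proposition 2.** *There is a distribution $P(x,y|z)$, with binary $Z,X$ and continuous $Y$, for which:*

1. *exactly one distribution of $(T,Y_{\mathcal X})$ occurs in $\mathcal M_{\rm RIV}[P]$;*
2. *$E[Y_1]=1/2$ throughout $\mathcal M_{\rm IV}[P]$, whereas the program returns $[1/4,3/4]$.*

The example gives the outcome disjoint supports in the two arms, which means alone cannot detect. The role of such overlap is known from Kitagawa (2021). Mirzanejad (2026, Thm. 5) uses the same device with a discrete outcome.

## Contextual Settings

A *contextual IV (CIV) model* also has an observed context $C=f_C(U)$, which may enter $f_X$ and $f_Y$. As in ZB's sums over contexts, we take $C$ to be discrete, with $P(c)>0$ for every $c$.

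**Corollary 1** (ZB, Thm. 2). *Let $P(x,y,c|z)$ arise from a CIV model, and fix $c$. The values of $E[Y_x|c]$ over compatible CIV models are exactly the values of $E[Y_x]$ over $\mathcal M_{\rm RIV}[P(x,y|c,z)]$.*

Let $l_x(c)$ be the infimum of these values. The reward of a policy $\pi(x|c)$ then satisfies

$$
E[Y_\pi]=\sum_{x,c}E[Y_x|c]\,\pi(x|c)P(c)\;\ge\; l_\pi:=\sum_{x,c}l_x(c)\,\pi(x|c)P(c).
$$

Thm. 3 of ZB asserts that some compatible model attains $l_\pi$. Its proof uses one model that attains $l_x(c)$ for all $x$ at once, and such a model need not exist.

**Proposition 3.** *With a binary instrument, three treatments and a constant context, there are a CIV model and a policy $\pi$ such that $l_\pi=1/3$, yet $E[Y_\pi]\ge1/2$ in every model with the same observational distribution.*

This is an instance of the joint constraints on potential outcomes studied by Song et al. (2024). The validity of $l_\pi$ as a lower bound is unaffected.

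## Conclusions

Redrawing the unobserved outcomes within each compliance type turns any IV model into a restricted one with the same data and the same causal effects. This proves ZB's reduction from a single identity. Their linear-program and policy bounds remain valid. However, the former are guaranteed to be sharp only for the moments they use, and the latter can be loose for randomized policies.

## Appendix. Proofs

### Proof of Theorem 1

Let $Q_{t,x}$ be the law of $Y_x$ given $T=t$ in $M_1$. Draw variables $W_{t,x}\sim Q_{t,x}$, independently of each other and of $(Z,U)$, and put

$$
Y'_x=\begin{cases}Y & \text{if } x=X,\\ W_{T,x}&\text{otherwise.}\end{cases}
$$

Given $Z=z$ and $T=t$, the kept coordinate has the fixed index $t_z$. Its law is $Q_{t,t_z}$, because $Z\perp\!\!\!\perp U$. The other coordinates are fresh draws, so

$$
\operatorname{Law}(Y'_{\mathcal X}\mid Z=z,\,T=t)=\bigotimes_{x}Q_{t,x}.
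$$

The right side does not involve $z$, and $Z\perp\!\!\!\perp T$, so $Z\perp\!\!\!\perp(T,Y'_{\mathcal X})$. It is a product, so $(Z,T,Y'_{\mathcal X})$ defines a RIV model $M_2$. Its factors are the original conditional laws, so $Y'_x$ is distributed as $Y_x$. By construction, the treatment and outcome of $M_2$ are $T_Z=X$ and $Y'_X=Y$.

Conversely, a RIV model is already an IV model. ∎

### Proofs of Propositions 1–2

In any IV model, Eq. (1) gives, for bounded measurable $g$,

$$
E[g(Y)I_{X=x}\mid z]=E[g(Y_x)I_{T_z=x}]. \tag{3}
$$

*Proof of Proposition 1.* Given an IV model, put $q_t=P(T=t)$ and $e_{t,x}=E[Y_xI_{T=t}]$. The first line of Eq. (2) holds, and $\sum_te_{t,x}=E[Y_x]$. By Eq. (3) with $g(y)=1$ and $g(y)=y$, the second line holds exactly when the model reproduces the moments.

Every feasible point arises in this way: draw $T\sim q$ independently of $Z$, and set $Y_x=e_{T,x}/q_T$. ∎

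*Proof of Proposition 2.* Let $U$ be uniform on $[0,1]$, and let $A=[1/4,3/4]$. Set $Y_0=Y_1=U$. Let $T=(T_0,T_1)$ be $(1,0)$ if $U\in A$, and $(0,1)$ otherwise. Let $P$ be the observational distribution of this model.

Consider any model in $\mathcal M_{\rm IV}[P]$. By Eq. (3), the events $\{T_0=1\}$ and $\{T_1=1\}$ each have probability $1/2$. Almost surely, $Y_1\in A$ on the first and $Y_1\notin A$ on the second. The events are therefore complementary up to a null set, and $T$ is uniform on $\{(1,0),(0,1)\}$.

Each event $\{T_z=x\}$ now corresponds to a single type. So Eq. (3) shows that $Y_0$ and $Y_1$ are each uniform on $A$ given $T=(1,0)$, and uniform on $[0,1]\setminus A$ given $T=(0,1)$. Hence $E[Y_1]=1/2$. Under conditional independence these marginals determine the joint law, and a compatible RIV model exists by Thm. 1. This proves part 1.

In Eq. (2), every $P(x|z)$ is $1/2$ and every $E[YI_{X=x}\mid z]$ is $1/4$. Therefore

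$$
\sum_t e_{t,1}=\tfrac14+\sum_{t:\,t_0=0}e_{t,1}\in\left[\tfrac14,\tfrac34\right].
$$

For $s\in[0,1/2]$, take

$$
q_{(0,0)}=q_{(1,1)}=\tfrac12,\qquad e_{(0,0),0}=e_{(1,1),1}=\tfrac14,\qquad e_{(0,0),1}=s,
$$

with all other variables zero. This point is feasible and has objective value $1/4+s$, which completes part 2. ∎

### Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* We follow ZB's deduction. Since $C$ is a function of $U$, conditioning on $C=c$ preserves $Z\perp\!\!\!\perp U$. It thus turns a compatible CIV model into an IV model for $P(x,y|c,z)$ with effect $E[Y_x|c]$. Thm. 1 gives one inclusion.

For the other, let $N_c$ be a RIV model for $P(x,y|c,z)$. For each $c'\ne c$, let $N_{c'}$ be the CIV model that generates $P$, conditioned on $C=c'$. Draw $Z$, $C$ and the exogenous variables of all these models independently, and generate $X,Y$ by $N_C$. The result is a compatible CIV model with $E[Y_x|c]=E_{N_c}[Y_x]$. ∎

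*Proof of Proposition 3.* Let $\mathcal Z=\{0,1\}$ and $\mathcal X=\{0,1,2\}$. Take $T$ uniform on $\{(0,0),(1,2),(2,1)\}$, and set

$$
Y_0=I_{T=(0,0)},\qquad Y_1=1,\qquad Y_2=I_{T=(1,2)}.
$$

In the resulting data, $X$ is uniform in each arm, $Y=1$ when $X\in\{0,1\}$, and $Y=Z$ when $X=2$.

By Eq. (3), every compatible model has $E[Y_0]\ge E[YI_{X=0}\mid z]=1/3$. The model above attains this value, so $l_0=1/3$. The data are symmetric in treatments $0$ and $1$, so $l_1=1/3$ as well. For $\pi(0)=\pi(1)=1/2$ we get $l_\pi=1/3$.

In any compatible model the type $(2,2)$ has probability zero, since Eq. (3) would force both $Y_2=0$ and $Y_2=1$ on it. So almost surely $T_z\in\{0,1\}$ for some $z$, and then $Y_{T_z}=1$ by Eq. (3). Thus $Y_0+Y_1\ge1$ almost surely, and $E[Y_\pi]\ge1/2$. ∎
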